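# A CONVEXITY PROOF OF A CORRECTED ORACLE THEOREM FOR COMPOSITE QUANTILE REGRESSION IN THE SINGLE-INDEX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Härdle, Wang and Zhu state that their penalized single-index estimator equals an oracle estimator with exponentially high probability. Their hypotheses are contradictory, so the printed theorem is vacuous. We give a short proof of a corrected theorem for the criterion used in their proof, keeping their probability bound and their range of dimensions and bandwidths. The main added assumptions are bounded covariates, an index density bounded above and below on an interval, and penalty weights that are large off the true model and small on it. The proof evaluates the loss at finitely many fixed points and applies Jensen's inequality. With more smoothness, narrower rates, a larger penalty and a sparse, accurate start, we also cover every iterate of the algorithm with estimated link.

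*Keywords and phrases:* Quantile single-index regression, minimum average contrast estimation, oracle property, exact penalty.

## 1. Introduction.

A single-index model describes a conditional quantile or expectile through one linear combination of the covariates. When the covariates are numerous, the relevant ones must also be selected. For this purpose [5] combined the MAVE technique of [13] with the composite losses and weighted $L_1$ penalties of [1]. The main result, Theorem 1 of [5], says that the penalized and oracle estimators exist and coincide with probability at least $1-(p-q)\exp(-C'n^\alpha)$, where $q$ of the $p$ covariates are relevant. Our comments concern [5]; we make no claim about its later version [6].

Such results are usually proved by checking the optimality conditions at the oracle estimator, see [1], [3], [4] and [5]. This requires control of a possibly discontinuous score at a random point. In [5] it involves a Taylor expansion, an exponential bound for $U$-statistics, a linearized score, and a condition on the correlation between relevant and irrelevant covariates.

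We use none of these. Any parameter can be averaged with the fixed points $\beta^*\pm R\mathbf e_l$ so that its irrelevant coordinates cancel. If the loss at these points exceeds the oracle minimum by $O(R^2)$, Jensen's inequality shows that penalty weights of order $R$ force every minimizer into the true model. Only values of the loss have to be estimated, so its kinks cause no difficulty.

The averaging step is a form of the exact penalty principle, see [14] and [2]. The passage from finitely many values of a convex function to a uniform bound follows the convexity lemma of [10], see also [7]. That correlation conditions can be dropped for nonconvex penalties is known from [9]. The degeneracy along the true index and the contraction of MAVE-type iterations appear, in fixed dimension, in [12] and [8].

The printed theorem has a one-line proof, because its hypotheses cannot hold (Section 2.2). Our substantive results correct it, and they add assumptions to those of [5]. They cover suitably tuned SCAD and adaptive Lasso weights, but not the plain Lasso. We do not prove corrected versions of the limit laws in Theorems 2 and 3 of [5].

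Section 2 defines the estimators and explains the corrections. Section 3 states the theorems. The conditions and proofs are in Section 4.

## 2. MACE for the Single-Index Model.

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)$, where
$$Y=g(Z)+\varepsilon,\qquad Z=X^\top\beta^*,\qquad \|\beta^*\|=1,\qquad \beta_1^*>0 .$$
The nonzero entries of $\beta^*\in\mathbb R^p$ are the first $q<p$. Subscripts $(1)$ and $(0)$ denote the first $q$ and the remaining coordinates. The true model is $\mathcal S=\{\beta:\beta_{(0)}=0\}$. The loss $\rho$ is a finite convex function, for example a weighted sum of quantile and expectile losses, and $\psi$ is a choice of its subgradient.

### 2.1. *The estimators.*

Put $X_{ij}=X_i-X_j$, $Z_{ij}=Z_i-Z_j$ and
$$\omega_{ij}(\theta)=K(X_{ij}^\top\theta/h)\Big/\sum_kK(X_{kj}^\top\theta/h).$$
Minimum average contrast estimation (MACE), scaled as in (2.10) of [5], repeats two steps. Given $\theta=\hat\beta^{(t)}$, compute
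$$(\hat a_j,\hat b_j)\in\arg\min_{a,b}\sum_i\omega_{ij}(\theta)\rho(Y_i-a-bX_{ij}^\top\theta),\qquad j\le n.\tag{2.1}$$
Then minimize over $\beta\in\mathbb R^p$
$$n^{-1}\sum_{i,j}\omega_{ij}(\theta)\rho(Y_i-\hat a_j-\hat b_jX_{ij}^\top\beta)+\sum_l\gamma_\lambda(|\theta_l|)|\beta_l|.\tag{2.2}$$
Rescaling a minimizer to unit length and positive first entry gives $\hat\beta^{(t+1)}$. Here $\gamma_\lambda$ takes values in $[0,\infty]$, and $\infty\cdot0=0$. The oracle iteration minimizes (2.2) over $\mathcal S$ instead.

The proof in [5] replaces the estimated inputs by $a_j=g(Z_j)$, $b_j=g'(Z_j)$, $\omega_{ij}=\omega_{ij}(\beta^*)$ and $d_l=\gamma_\lambda(|\beta^*_l|)$. It thus studies
$$\tilde L(\beta)=n^{-1}\sum_{i,j}\omega_{ij}\rho(Y_i-a_j-b_jX_{ij}^\top\beta)+\sum_ld_l|\beta_l|.\tag{2.3}$$

### 2.2. *Why the statement needs correction.*

Condition 3 of [5] requires
$$C_0=\mathbb E\{g'(Z)^2\operatorname{Var}(X_{(1)}\mid Z)\}$$
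to be positive definite. But
$$\beta_{(1)}^{*\top}C_0\beta^*_{(1)}=\mathbb E\{g'(Z)^2\operatorname{Var}(Z\mid Z)\}=0 .$$
Hence all three theorems of [5] hold vacuously. We require positivity only orthogonally to $\beta^*_{(1)}$.

A lower bound on the penalty is also needed, since the conditions of [5] allow $\gamma_\lambda\equiv0$. With that choice, take $g(z)=z$, squared loss, a Gaussian kernel and independent Gaussian errors. Let $p<n$ and let $X$ have a density. The minimizer of (2.3) is
$$\beta^*+\Big(\sum_{i,j}\omega_{ij}X_{ij}X_{ij}^\top\Big)^{-1}\sum_i\varepsilon_i\xi_i,\qquad \xi_i=\sum_j\omega_{ij}X_{ij}.$$
Almost surely the $\xi_i$ span $\mathbb R^p$: if $w^\top\xi_i=0$ at an $i$ maximizing $w^\top X_i$, then all $w^\top X_j$ are equal, so $w=0$. Given the covariates, the minimizer is therefore a nondegenerate normal vector, and it lies in $\mathcal S$ with probability zero.

## 3. Main Theorems.

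Decompose $w\in\mathbb R^p$ as $s\beta^*+w_\perp+w_{(0)}$, where $w_\perp\in\mathcal S$ is orthogonal to $\beta^*$. Define the norm
$$|w|_h=h|s|+\|w_\perp\|+\|w_{(0)}\|_1 .$$
The factor $h$ reflects the curvature of order $h^2$ along $\beta^*$.

Conditions A–D are given in Section 4.1. They require a regular kernel, link and loss, a bounded nondegenerate design, and the rates $qh\to0$, $nh^3\to\infty$ and $\log p=O(n^\delta)$ with $0<\delta<\alpha<1/2$.

**THEOREM 1.** *Assume Conditions A–D. Let $D=\|d_{(1)}\|/h$ satisfy $\sqrt qD\to0$, and put*
$$r_0=\sqrt{(q+n^\alpha)/n}+h^2+D .$$
*There is a constant $A$ such that, if $\min_{l>q}d_l\ge Ar_0$, the following holds for large $n$ with probability at least*
$$1-(p-q)\exp(-n^\alpha/2).\tag{3.1}$$
*The minimizers of (2.3) over $\mathbb R^p$ and over $\mathcal S$ form the same nonempty set, and each satisfies $|\hat\beta-\beta^*|_h\le Ar_0$. The minimizer is unique if $\rho$ is strictly convex.*

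*If both minimizations are restricted to the hyperplane $\beta^{*\top}\beta=1$, the same holds with $D=\|d_{(1)}\|$.*

The proof in [5] takes $\lambda=n^{(\alpha_2-1)/2}$, where $q=O(n^{\alpha_2})$ and $\alpha<\alpha_2/2$, and it omits the smoothing bias. Theorem 1 allows weights of this order whenever $h^2+D$ is at most of this order. For SCAD with shape parameter $a$, we have $D=0$ if $\min_{l\le q}|\beta_l^*|\ge a\lambda$. On the hyperplane, relevant weights of order $n^{-1/2}$, as in [5], give $D=O(\sqrt{q/n})$.

The next theorem concerns the algorithm itself. Condition E of Section 4.2 adds smoothness and asks for a sequence $r$ with
$$h^2+\sqrt{\frac{n^\alpha+q\log(np)}{nh}}=o(r),\qquad \sqrt q\,r=o(h).\tag{3.2}$$
This is more restrictive than $nh^3\to\infty$. The penalty weights must be much larger than $r$ off the true model and negligible on it.

**THEOREM 2.** *Assume Conditions A–E. For large $n$, with probability at least $1-4\exp(-n^\alpha)$, the following holds for every unit vector $\hat\beta^{(0)}$ with at most $Lq$ nonzero entries and $\|\hat\beta^{(0)}-\beta^*\|_1\le r$. Here $L$ is the constant in the conditions.*

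*At every iteration, whichever minimizers were chosen before, (2.1) has solutions, and the minimizers of (2.2) over $\mathbb R^p$ and over $\mathcal S$ form the same nonempty set. Moreover $\sup_t\|\hat\beta^{(t)}-\beta^*\|\le Mr$ for a constant $M$.*

Thus the penalized and oracle iterations have the same trajectories, and the same limits when they converge. The starting value may depend on the data.

## 4. Appendices.

### 4.1. *Proof of the main theorem.*

The functions $g,K,\rho$ and a constant $L\ge1$ are fixed. The law of $(X,\varepsilon)$ and the vector $\beta^*$ may depend on $n$. Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

*Condition A.* The link is twice continuously differentiable. The kernel is continuous, $K(0)>0$, and $0\le K(u)\le\bar K(|u|)$ for a bounded nonincreasing $\bar K$ with $\int_0^\infty u^4\bar K(u)\,du<\infty$.

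*Condition B.* Let $\mu_i(v)=-\mathbb E\{\psi(\varepsilon_i-v)\mid X_i\}$. For all $v$,
$$|\mu_i(v)|\le L|v|,\qquad \mathbb E\big[\exp\{|\psi(\varepsilon_i-v)+\mu_i(v)|/L\}\mid X_i\big]\le2 .$$
For $|v|\le1$, also $|\mu_i(v)|\ge|v|/L$.

*Condition C.* We have $\|X\|_\infty\le L$ and $\lambda_{\max}\{\operatorname{Var}(X_{(1)})\}\le L$. The index $Z$ takes values in a fixed compact interval, on which its density lies in $[1/L,L]$ and $g$ is not constant. Finally, $w^\top C_0w\ge\|w\|^2/L$ for $w\perp\beta^*_{(1)}$.

*Condition D.* We have $qh\to0$, $nh^3\to\infty$ and $\log p=O(n^\delta)$, with $0<\delta<\alpha<1/2$.

Condition A covers every unimodal kernel allowed in [5]. Condition B strengthens Conditions 2 and 5 there by bounding shifted scores, but it does not require strict convexity. If $\mathbb E\{\psi(\varepsilon)\mid X\}=0$, it holds for composite quantile losses when the conditional error density is uniformly bounded, and bounded away from zero near the kinks. It likewise holds for expectile losses with uniformly subexponential errors.

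Condition C replaces Condition 3 of [5]. It holds for any $q$ if $g$ is nonconstant, $Z$ is uniform, $\beta^*_l=q^{-1/2}$, and the $l$th covariate is $Z\beta_l^*+V_l-\bar V$ for $l\le q$. Here the $V_l$ are i.i.d. uniform and independent of $Z$, with average $\bar V$. The other covariates need only be bounded. Condition D is contained in Condition 4 of [5].

**LEMMA 1.** *Let $G:\mathbb R^p\to\mathbb R$ be convex and attain its minimum $G_0$ over $\mathcal S$. Suppose that for some $R>0$,*
$$G(\pm R\mathbf e_l)-G_0<Rd_l\qquad\text{for all }l>q,$$
*where $\mathbf e_l$ is the $l$th coordinate vector. Then the minimizers of $G(w)+\sum_{l>q}d_l|w_l|$ are exactly the minimizers of $G$ over $\mathcal S$.*

PROOF. Let $w\notin\mathcal S$. Give $w$ the weight $R$, and give $-R\operatorname{sign}(w_l)\mathbf e_l$ the weight $|w_l|$ for each $l>q$. The weighted average lies in $\mathcal S$. By Jensen's inequality,
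$$0\le R\{G(w)-G_0\}+\sum_{l>q}|w_l|\{G(-R\operatorname{sign}(w_l)\mathbf e_l)-G_0\}
<R\Big\{G(w)+\sum_{l>q}d_l|w_l|-G_0\Big\}.\qquad\square$$

Next we bound the loss at one point by Bernstein's method. Put
$$H_i(v)=\mathbb E\{\rho(\varepsilon_i-v)-\rho(\varepsilon_i)\mid X_i\}=\int_0^v\mu_i(s)\,ds .$$
Since $\mu_i$ is nondecreasing, Condition B gives
$$v^2\mathbf 1(|v|\le1)/(2L)\le H_i(v)\le Lv^2/2.\tag{4.1}$$

**LEMMA 2.** *Assume Condition B and condition on the covariates. Let the numbers $\pi_{ij}\ge0$ and $v_{ij}$ satisfy $\sum_j\pi_{ij}(1+|v_{ij}|)\le1/N$ for all $i$. For $0<\eta\le1$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_{i,j}\pi_{ij}\{\rho(\varepsilon_i-v_{ij})-\rho(\varepsilon_i)-H_i(v_{ij})\}\Big|\le L\eta\sum_{i,j}\pi_{ij}v_{ij}^2+\frac{Lx}{\eta N}.$$

PROOF. The sum consists of the independent centered terms
$$W_i=-\sum_j\pi_{ij}\int_0^{v_{ij}}\{\psi(\varepsilon_i-s)+\mu_i(s)\}\,ds .$$
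Put $\sigma_i=\sum_j\pi_{ij}|v_{ij}|\le1/N$ and discard terms with $\sigma_i=0$. Jensen's inequality gives $\mathbb E\exp\{|W_i|/(L\sigma_i)\}\le2$.

By the exponential series, a centered $W$ with $\mathbb Ee^{|W|}\le2$ satisfies $\mathbb Ee^{uW}\le1+u^2$ for $|u|\le1$. With Cauchy–Schwarz this yields
$$\log\mathbb E\exp\Big(\pm\frac{\eta N}{L}\sum_iW_i\Big)\le\eta^2N^2\sum_i\sigma_i^2\le\eta^2N\sum_{i,j}\pi_{ij}v_{ij}^2 .$$
Apply Markov's inequality. $\square$

The last lemma concerns only the covariates. Choose $c_0>0$ with $K\ge K(0)/2$ on $[-c_0,c_0]$. Divide the range of $Z$ into equal cells of length between $c_0h/2$ and $c_0h$. Write $i\sim j$ if $Z_i$ and $Z_j$ share a cell. For arrays $v=(v_{ij})$ define
$$\|v\|_-^2=\frac1{n^2h}\sum_{i\sim j}v_{ij}^2,\qquad 
\|v\|_+^2=\frac1n\sum_{i,j}\bar\omega_{ij}v_{ij}^2,\qquad 
\bar\omega_{ij}=\bar\omega_{ji}=\frac{\bar K\{(|Z_{ij}|/h-1)_+\}}{nh}.$$
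Let $Uw=(b_jX_{ij}^\top w)$. Let $\mathcal A$ be the space of arrays of the form $(s_j+s_j'Z_{ij})$.

**LEMMA 3.** *Under Conditions A, C and D, the following hold with probability at least $1-e^{-n^\alpha}$.*

(a) *For all $i,j,s,s'$, we have $c(nh)^{-1}\mathbf 1(i\sim j)\le\omega_{ij}\le C\bar\omega_{ij}$ and*
$$\sum_i\bar\omega_{ij}(1+Z_{ij}^4/h^4)\le C,\qquad \frac1{nh}\sum_{i:\,i\sim j}(s+s'Z_{ij})^2\ge c(|s|+h|s'|)^2 .$$

(b) *For $w\in\mathbb R^p$, $\|(X_{ij}^\top w)\|_+\le C|w|_h$, and hence $\|Uw\|_+\le C|w|_h$.*

(c) *For $w\in\mathcal S$ and $\phi\in\mathcal A$, $\|Uw+\phi\|_-\ge c\|w_\perp\|$ and $\|Uw\|_-\ge c|w|_h$.*

PROOF. We use the matrix Chernoff inequality [11, Theorem 1.1] in the following form. Let $W$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$.

- If $\mathbb EW\succeq mI$, then $W\succeq mI/2$ except with probability at most $ke^{-m/(8b)}$.
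- If $\mathbb EW\preceq mI$, then $W\preceq e^2mI$ except with probability at most $ke^{-m/b}$.

(a) By the case $k=1$, each third of each cell contains between $cnh$ and $Cnh$ of the $Z_i$, except with probability $Ch^{-1}e^{-cnh}$. Summing the envelope over the cells gives the bound on $\sum_i\bar\omega_{ij}(1+Z_{ij}^4/h^4)$. It follows that $\sum_iK(Z_{ij}/h)\asymp nh$, which gives the bounds on $\omega_{ij}$.

On the cell of $Z_j$, the maximum of $|s+s'(z-Z_j)|$ is at least $c(|s|+h|s'|)$. The function is at least a third of this maximum throughout one outer third of the cell. This proves the last bound.

(b) The components $s\beta^*$ and $w_{(0)}$ are handled by (a) and $\|X\|_\infty\le L$. For the remaining component,
$$\|(X_{ij}^\top w_\perp)\|_+^2\le Cn^{-1}\sum_i\{w_\perp^\top(X_i-\mathbb EX)\}^2\le C\|w_\perp\|^2 .$$
The last step is the upper Chernoff bound with $b=Cq$. It fails with probability at most $qe^{-cn/q}$.

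(c) In each cell, form as many disjoint triples of observations as possible, in order of their subscripts. For a triple $(i,k,m)$ put
$$T=(Z_{km}X_i+Z_{mi}X_k+Z_{ik}X_m)/h .$$
Its three coefficients are bounded and annihilate affine functions of $Z$. In particular $\beta^{*\top}T=0$. Let $b_T$ be the infimum of $|g'|$ on the cell. Apply Cauchy–Schwarz to each triple in column $j$ of $Uw+\phi$, and sum over $j$ in the same cell. This gives
$$\|Uw+\phi\|_-^2\ge cn^{-1}\sum_Tb_T^2(w_\perp^\top T)^2.\tag{4.2}$$

Given $Z_1,\dots,Z_n$, the second moment of $w_\perp^\top T$ is at least $(Z_{km}/h)^2\operatorname{Var}(w_\perp^\top X_i\mid Z_i)$. Now condition only on the cell memberships, with all cell counts of order $nh$. The triples are independent, $Z_{km}$ is independent of $Z_i$, and $\mathbb E(Z_{km}/h)^2\ge c$. Also $b_T^2\ge g'(z)^2-Ch$ on the cell. Hence the sum in (4.2) has conditional mean at least
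$$cn\,\mathbb E\big[\{g'(Z)^2-Ch\}\operatorname{Var}(w_\perp^\top X\mid Z)\big]\ge cn\|w_\perp\|^2 .$$
Since $\|T_{(1)}\|^2\le Cq$, the lower Chernoff bound on $\mathcal S\cap\beta^{*\perp}$ proves the first claim, except with probability $qe^{-cn/q}$.

We have $|g'|\ge c$ on a fixed interval, so (a) gives $\|U\beta^*\|_-\ge ch$. By (b) and the first claim,
$$ch|s|\le\|Uw\|_-+C\|w_\perp\|\le C\|Uw\|_- .$$
This proves the second claim. Finally $n/q\ge nh\ge n^{2/3}$, so the exceptional probabilities total less than $e^{-n^\alpha}$. $\square$

**Proof of Theorem 1.** Condition on covariates satisfying Lemma 3. Put $\Delta_{ij}=a_j+b_jZ_{ij}-g(Z_i)$, so that $|\Delta_{ij}|\le CZ_{ij}^2$ and $\|\Delta\|_+\le Ch^2$. Define the convex functions
$$F(w)=n^{-1}\sum_{i,j}\omega_{ij}\{\rho(\varepsilon_i-\Delta_{ij}-(Uw)_{ij})-\rho(\varepsilon_i)\},$$
$$G(w)=F(w)+\sum_{l\le q}d_l(|\beta_l^*+w_l|-|\beta_l^*|).$$
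Up to a constant, $\tilde L(\beta^*+w)=G(w)+\sum_{l>q}d_l|w_l|$. Also $|G(w)-F(w)|\le D|w|_h$.

*One point.* Fix $w$ with $\sqrt q|w|_h\le c_1$ and let $v=\Delta+Uw$. We have
$$|X_{ij}^\top w|\le(|Z_{ij}|/h+2L\sqrt q)\,|w|_h.\tag{4.3}$$
For a small constant $c_1$, this gives $|v_{ij}|\le1$ when $i\sim j$. By (4.1), the mean of $F(w)$ lies between $c\|v\|_-^2$ and $C\|v\|_+^2$.

By (4.3) and Lemma 3(a), Lemma 2 applies with $\pi_{ij}=\omega_{ij}/n$ and $N=cn$. Take $\eta$ to be a small constant and use Lemma 3(b) and (c). We obtain a constant $B\ge1$ such that, with probability at least $1-2e^{-x}$,
$$\begin{aligned}F(w)&\le B|w|_h^2+B(h^4+x/n),\\ F(w)&\ge|w|_h^2/B-B(h^4+x/n)\quad\text{if }w\in\mathcal S.\end{aligned}\tag{4.4}$$

*Finitely many points.* Put $\epsilon=1/(50B^2)$ and $x=n^\alpha+q\log(3/\epsilon)$. Let $R=M_0r_0$, with a constant $M_0$ so large that
$$B(h^4+x/n)\le R^2/(8B),\qquad D\le R/(8B).$$
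The assumed rates give $q=o(n^{1/3})$ and $\sqrt qR\to0$.

By the volume bound, the sphere $\{w\in\mathcal S:|w|_h=R\}$ contains an $\epsilon R$-net $\mathcal N$ with at most $(3/\epsilon)^q$ points. Apply (4.4) at $0$, on $\mathcal N\cup4\mathcal N$, and at $\pm R\mathbf e_l$ for $l>q$. Including Lemma 3, the failure probability is at most $11(p-q)e^{-n^\alpha}$, which is within (3.1). Outside this event,
$$F\le17BR^2\text{ at all these points},\qquad F\ge\frac{7R^2}{8B}\text{ on }\mathcal N,\qquad |F(0)|\le\frac{R^2}{8B}.$$

*Convexity.* Every linear functional of norm one on $\mathcal S$ is at least $(1-\epsilon)R$ somewhere on $\mathcal N$. So the convex hull of $4\mathcal N$ contains the ball of radius $2R$ in $\mathcal S$, and $F\le17BR^2$ on that ball.

For $w$ on the sphere, a nearest net point can be written as $(1-\epsilon)w+\epsilon w'$ with $w'\in\mathcal S$ and $|w'|_h\le2R$. Therefore
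$$(1-\epsilon)F(w)\ge\frac{7R^2}{8B}-17\epsilon BR^2\ge\frac{R^2}{2B}.$$
Thus $G\ge3R^2/(8B)>G(0)$ on the sphere. By convexity, $G$ attains its minimum $G_0$ over $\mathcal S$, and does so only where $|w|_h<R$. There $F(w)\ge2F(0)-F(-w)$, which gives $G_0\ge-18BR^2$. With $A=36BM_0$ we conclude that
$$G(\pm R\mathbf e_l)-G_0\le35BR^2<Rd_l,\qquad l>q .$$
Lemma 1 now shows that the two sets of minimizers coincide.

If $\rho$ is strictly convex, Lemma 3(c) makes $G$ strictly convex on $\mathcal S$, so the minimizer is unique. For the hyperplane version, run the same proof inside $\beta^{*\perp}$, where $|G(w)-F(w)|\le\|d_{(1)}\|\,|w|_h$. $\square$

### 4.2. *Proof for the estimated link.*

*Condition E.* The kernel is absolutely continuous, with $|K'(u)|\le\bar K(|u|)$ almost everywhere. As $v\to0$, $\mu_i(v)/v$ converges to a limit $2\kappa_i$, uniformly in $X_i$ and $n$. The sequence $r$ satisfies (3.2). For every fixed $M$,
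$$\inf_{0\le u\le r}\gamma_\lambda(u)/r\to\infty,\qquad \sqrt q\,\max_{l\le q}\sup_{|u-\beta_l^*|\le Mr}\gamma_\lambda(|u|)=o(hr).\tag{4.5}$$

Conditions B and E give $c\le\kappa_i\le C$ and $H_i(v)=\{\kappa_i+o(1)\}v^2$ as $v\to0$. Comparing the two parts of (4.5) at $u=0$ shows that $\min_{l\le q}|\beta_l^*|/r\to\infty$. SCAD satisfies (4.5) when $r=o(\lambda)$ and $\min_{l\le q}|\beta^*_l|\ge(a+1)\lambda$. The rates (3.2) hold, for example, with $h=n^{-1/5}$, $q\asymp n^{1/10}$, $\alpha=1/10$ and $r=n^{-0.27}$.

**Proof of Theorem 2.** Condition on covariates satisfying Lemma 3. We show that (2.1) and (2.2) are, up to $o(r)$, two orthogonal projections. All remainder terms below have deterministic bounds that are uniform in the arguments.

*A uniform approximation.* Choose $\tau$ with $\sqrt q\,r=o(\tau)$ and $\tau=o(h)$. Call a vector sparse if it has at most $(L+1)q$ nonzero entries. Consider sparse $\zeta,w$ and scalars $s,s'$ with
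$$\|\zeta\|_1\le\tau,\qquad \sqrt q|w|_h\le\tau,\qquad |s|+h|s'|\le\tau.\tag{4.6}$$
Put $\theta=\beta^*+\zeta$ and $f_i=s+s'Z_{ij}+(b_j+s')X_{ij}^\top w$. The residual at $(a_j+s,\,b_j+s',\,\beta^*+w)$ is $\varepsilon_i-\Delta_{ij}-f_i$. We claim that, with probability at least $1-3e^{-n^\alpha}$, uniformly over (4.6) and $j$,
$$\ell_j:=\sum_i\omega_{ij}(\theta)\{\rho(\varepsilon_i-\Delta_{ij}-f_i)-\rho(\varepsilon_i)\}
=\sum_i\omega_{ij}\kappa_if_i^2+o(1)\Big(r^2+\sum_i\bar\omega_{ij}f_i^2\Big).\tag{4.7}$$

By (4.3), $|f_i|\le C\tau/h=o(1)$. The bound on $K'$ gives, in this range,
$$|\omega_{ij}(\theta)-\omega_{ij}(\theta')|\le C\bar\omega_{ij}\|\theta-\theta'\|_1/h .$$
Moreover
$$|H_i(\Delta_{ij}+f_i)-H_i(f_i)|\le L|\Delta_{ij}|(|\Delta_{ij}|+|f_i|),\qquad \sum_i\bar\omega_{ij}\Delta_{ij}^2\le Ch^4=o(r^2).$$
So the mean of $\ell_j$ has the form claimed in (4.7).

The set (4.6) contains an $n^{-4}$-net, in the $L_1$ distance, with at most $(np)^{Cq}$ points. At each net point and each $j$, apply Lemma 2 to the single column $j$, with
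$$N=cnh,\qquad x=n^\alpha+Cq\log(np),\qquad \eta=r^{-1}\sqrt{x/(nh)}\to0 .$$
This proves (4.7) on the net, except with probability $2e^{-n^\alpha}$.

By Condition B, $\max_i|\psi(\varepsilon_i\pm C)|\le n$ except with probability $e^{-n^\alpha}$. Then all sums in (4.7) are $Cn/h$-Lipschitz in $(\zeta,w,s,s')$. Moving to a net point costs $O(n^{-2})=o(r^2)$, which proves the claim. The rest of the proof is deterministic.

Let $\|v\|_\kappa^2=n^{-1}\sum_{i,j}\omega_{ij}\kappa_iv_{ij}^2$, ignoring entries of zero weight. By Lemma 3(a), $c\|v\|_-\le\|v\|_\kappa\le C\|v\|_+$, and the three norms are equivalent on $\mathcal A$. Let $P$ and $Q$ be the orthogonal projections onto $\mathcal A$ and $U\mathcal S$ for $\|\cdot\|_\kappa$.

Take $\phi=(s_j+s_j'Z_{ij})$ with coefficients satisfying (4.6). By Lemma 3(b), $\|(s_j'X_{ij}^\top w)\|_+=o(1)|w|_h$. Averaging (4.7) over $j$ therefore gives
$$n^{-1}\sum_j\ell_j=\|\phi+Uw\|_\kappa^2+o(1)\big(r^2+\|\phi\|_\kappa^2+|w|_h^2\big).\tag{4.8}$$

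*The local fit.* Fix $M\ge1$. Suppose the current iterate is $\theta=\beta^*+\zeta$, with
$$\zeta\text{ sparse},\qquad \|\zeta_{(1)}\|\le Mr,\qquad \|\zeta_{(0)}\|_1\le r.\tag{4.9}$$
Then $|\zeta|_h=O(r)$ and $\|\zeta\|_1=o(\tau)$. In (2.1) we have $w=\zeta$, so $f_i=s+s'Z_{ij}+o(\tau)$.

By (4.7) and Lemma 3(a), $\ell_j\ge c\tau^2$ when $|s|+h|s'|=\tau$, while $\ell_j=o(\tau^2)$ at $s=s'=0$. By convexity, (2.1) has solutions, and all of them satisfy (4.6). Let $\hat\phi$ be the resulting array.

The projection $P$ acts column by column, and the entries of $U\zeta$ are $o(\tau)$. So the coefficients of $-PU\zeta$ also satisfy (4.6). Compare $\hat\phi$ with $-PU\zeta$ in (4.8). Pythagoras' theorem gives $\|\hat\phi+PU\zeta\|_\kappa^2=o(1)(r^2+\|\hat\phi\|_\kappa^2)$, and hence
$$\|\hat\phi+PU\zeta\|_\kappa=o(r),\qquad \|\hat\phi\|_\kappa=O(r).$$

*The index step.* Write (2.2) at $\beta^*+w$ as a constant plus $G(w)+\sum_{l>q}\gamma_\lambda(|\theta_l|)|w_l|$, centered as in the proof of Theorem 1. By (4.5) and (4.8),
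$$G(w)=\|\hat\phi+Uw\|_\kappa^2+o(r^2)\qquad\text{for sparse }w\text{ with }|w|_h=O(r).$$
By Lemma 3(c), $G>G(0)$ on a sphere in $\mathcal S$ whose radius is a large multiple of $r$. So $G$ has minimizers $\hat w$ over $\mathcal S$, and all satisfy $|\hat w|_h=O(r)$.

It follows that $G(\pm r\mathbf e_l)-G(\hat w)=O(r^2)$ for $l>q$. By (4.5) this is less than $r\gamma_\lambda(|\theta_l|)$. Lemma 1 shows that the penalized and oracle minimizers of (2.2) coincide. Comparing $\hat w$ with the minimizer of the quadratic over $\mathcal S$ gives $\|U\hat w+Q\hat\phi\|_\kappa=o(r)$, so
$$\|U\hat w-QPU\zeta\|_\kappa=o(r).\tag{4.10}$$

*All iterations.* It remains to show that (4.9) is preserved. Put $\nu(w)=\min_s\|U(w-s\beta^*)\|_\kappa$. Since $U\beta^*\in\mathcal A$, Lemma 3 gives
$$c\|w_\perp\|\le\|(I-P)Uw\|_\kappa\le\nu(w)\le C\|w_\perp\|,\qquad w\in\mathcal S.\tag{4.11}$$
Both projections fix $U\beta^*$. Hence (4.10) and Pythagoras' theorem give
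$$\nu(\hat w)\le\big\{\nu(\zeta)^2-\|(I-P)U\zeta\|_\kappa^2\big\}^{1/2}+o(r).$$

Let $\zeta'=(\beta^*+\hat w)/\|\beta^*+\hat w\|-\beta^*\in\mathcal S$. Since $\|\hat w\|=O(r/h)=o(1)$,
$$\nu(\zeta')=\{1+o(1)\}\nu(\hat w),\qquad \|\zeta'\|\le\sqrt2\,\|\zeta'_\perp\|\le C_2\nu(\zeta').$$
As $\beta_1^*/r\to\infty$, no sign change is needed, and $\beta^*+\zeta'$ is the next iterate. We have shown that $\nu(\zeta')\le\nu(\zeta)+o(r)$. If $\zeta\in\mathcal S$, then (4.11) improves this to $\nu(\zeta')\le\varrho\,\nu(\zeta)+o(r)$, with a constant $\varrho<1$.

The starting value satisfies (4.9) and $\nu(\zeta)\le C_1r$. The constants $C_1,C_2,\varrho$ do not depend on $M$, so we may take $M=\max(1,2C_1C_2)$. By induction, every later iterate lies in $\mathcal S$ and satisfies $\nu(\zeta)\le2C_1r$, and hence (4.9). $\square$
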